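# A Sharp Threshold for Tracking Weakly Loaded Gaussian Latent Factor Models under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can the structure of a model change before it becomes impossible to follow? We answer this question for non-overlapping Gaussian latent factor models in which each of \(p\) variables independently switches among \(m\) parents at unobserved renewal times. We work in the limit where \(m\) and \(p/m\) grow and the common signal-to-noise ratio is proportional to \(m/p\). One scalar maximization, of total correlation gained minus label entropy spent, gives a sharp threshold, the optimal long-run tracking accuracy and the optimal test log-likelihood. Given the initial structure, an online algorithm with \(O(mp)\) operations per sample attains these limits within any fixed tolerance, for a time exponential in \(p/m\). Without the initial structure the threshold and the optimal log-likelihood are unchanged, although we give no efficient algorithm for that case. The tolerable drift rate increases with the number of variables. When each variable keeps its parent for exactly \(n\) samples, the threshold equals, to leading order, the lower bound of Ver Steeg and Galstyan for the static model.

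## 1 Introduction

In a non-stationary system, waiting for more samples does not solve the structure learning problem, because old samples describe a model that no longer holds. Measuring more variables may help instead. Ver Steeg and Galstyan [19] made this case for non-overlapping Gaussian latent factor (NGLF) models, with the stock market as their main application. They proved a lower bound on sample complexity that decreases with dimension and gave a fast heuristic that improves with dimension in experiments.

Their theory concerns a structure that never changes. It does not say whether a changing structure can be followed at all, how accurately, or at what computational cost. We settle these questions for NGLF models with many factors and weak, equal loadings, whose variables change parents independently.

1. **Exact limits** We find the optimal long-run accuracy for the current structure and the optimal test log-likelihood. Both vanish beyond a critical drift rate. That rate increases with the number of variables, which is a blessing of dimensionality with matching upper and lower bounds.

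2. **An optimal linear-time tracker** Started from the true structure, a thresholding algorithm attains these limits within any fixed tolerance, for a time exponential in the number of variables per factor. Its cost per sample is linear in the number of variables.

3. **Efficient learning at the static bound** If each variable keeps its parent for \(n\) samples, the tracker recovers almost all parents in hindsight once \(n\) exceeds the bound of [19] by any constant factor greater than one. For the static model, efficient algorithms are believed to need far more samples.

The mechanism is that variables switch at different times. Those already placed give estimates of the factors, and these estimates place the newcomers. We show that this process, provided it also revises the recent past, loses nothing to Bayesian inference.

## 2 The sample complexity of drifting latent factor models

Logarithms are natural. There are \(p\) observed variables, \(m\) latent factors and a signal-to-noise ratio \(s\). We write
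\[
g=p/m,\qquad a=gs,\qquad T=\frac{2\log m}{s}.
\]
One unit of time contains \(T\) samples. For small \(s\), this is the number needed to pick one parent out of \(m\) when the factors themselves are observed.

**Definition (Drifting NGLF model)** Let \(\mu\) be a distribution on \((0,\infty)\) with finite mean \(1/\lambda\). Each variable carries an independent stationary renewal process on \(\mathbb R\) with gap distribution \(\mu\). We call the gaps *spells*. Each spell receives an independent uniform label in \(\{1,\dots,m\}\), and \(pa_t(i)\) is the label of variable \(i\) at time \(t\). At times \(t=1/T,2/T,\dots\) we observe
\[
X_i(t)=\sqrt s\,Z_{pa_t(i)}(t)+\xi_i(t),\qquad i=1,\dots,p,
\]
where all \(Z_j(t)\) and \(\xi_i(t)\) are independent standard Gaussians. The parameters are known and the switching times are not. The *initial structure* is \(pa_0\).

Throughout, \(a>0\) and \(\mu\) are fixed while \(m\to\infty\) and \(g\to\infty\), at any relative speed. In particular \(s\to0\).

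**Performance measures** The *accuracy at lag \(\Delta\)* is the expected fraction of variables whose parent at time \(t\) is named correctly from the samples up to time \(t+\Delta\). The *gain* of a density \(\hat f\), built from the samples before a sample time \(t\), is
\[
\frac{2}{ps}\,\mathbb E\log\frac{\hat f(X(t))}{f_0(X(t))},\qquad f_0=\mathcal N(0,(1+s)I).
\]
This is the normalized improvement in test log-likelihood over the independent baseline.

**The formula** The total correlation of \(k\) siblings is \(\frac12\big(k\log(1+s)-\log(1+ks)\big)\). A fraction \(q\) of the children of every factor therefore carries asymptotically \(\Phi(q)\,p\log m\) nats of total correlation per unit time, where
\[
\Phi(q)=q-\frac{\log(1+aq)}{a},\qquad \phi(q)=\Phi'(q)=\frac{aq}{1+aq}.
\]
Labeling one spell costs \(\log m\) nats. The smallest rate at which spells must be labeled in order to cover a fraction \(q\) of the time is
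\[
r(q)=\min\big\{\lambda\,\mathbb E f(\ell)\ :\ 0\le f\le1,\ \ \lambda\,\mathbb E[\ell f(\ell)]=q\big\},\qquad \ell\sim\mu .
\]
The minimum is attained by keeping the longest spells. The function \(r\) is continuous on \([0,1]\), with \(r(0)=0\) and \(r(1)=\lambda\). Define
\[
F^*=\max_{0\le q\le1}\big[\Phi(q)-r(q)\big],\qquad q_{\rm now}=\Phi^{-1}(F^*). \tag{1}
\]
Let \(q^-\) and \(q^+\) be the smallest and largest maximizers.

**Theorem 2.1.** For every \(\epsilon>0\) there is \(L\) such that the following holds for each fixed \(\Delta\ge0\), once \(m\) and \(g\) are large enough. At every time \(t\ge L\), every method, even one given the initial structure and all switching times, has

1. accuracy at lag \(0\) at most \(q_{\rm now}+\epsilon\);
2. accuracy at lag \(\Delta\) at most \(q^++\epsilon\);
3. gain at most \(F^*+\epsilon\).

The proof is in Sec. A.1. Thm. 4.1 matches the first and third bounds. It matches the second at large lags whenever the maximizer in Eq. 1 is unique.

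## 3 Trackable structure via a total correlation potential

Both bounds rest on a deterministic problem about intervals. The spells of one variable have intensity \(\nu=\lambda\,du\,\mu(d\ell)\) on intervals \([u,u+\ell]\). Fix a window \([0,W]\). A *family* \(K\) is a measurable set of intervals that meet the window. Its *coverage*, and the *evidence* that it provides for an interval \(I\), are
\[
q_K(\tau)=\nu\{J\in K:\tau\in J\},\qquad e_K(I)=\int_{I\cap[0,W]}\phi(q_K(\tau))\,d\tau .
\]
Coverage lies in \([0,1]\) and is \(\lambda\)-Lipschitz. Informally, if the spells in \(K\) are labeled, then the true parent of a spell \(I\) has log-likelihood ratio about \(e_K(I)\log m\). It stands out among \(m\) candidates when \(e_K(I)>1\).

To leave some slack we use a general level \(\theta>0\), and put \(F_\theta=\Phi-\theta r\) and \(F_\theta^*=\max F_\theta\). A family is *self-supporting* at level \(\theta\) if \(e_K(I)\ge\theta\) for all \(I\in K\).

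**Theorem 3.1. What can be sustained.** There is a self-supporting family \(K\) at level \(\theta\) with
\[
\Phi(q_K(\tau))\ge F^*_\theta-2\theta/W\quad\text{for all }\tau\in[0,W].
\]
Moreover, \(q_K(\tau_0)\ge q\) for some \(\tau_0\in[0,W]\) and some \(q\) with \(F_\theta(q)\ge F_\theta^*-\theta/W\).

For the opposite direction we discard intervals that lack evidence, while protecting those present at time zero. Let \(K^0\) contain all intervals meeting the window, and set
\[
K^{d+1}=\{I\in K^d:\ 0\in I\ \text{ or }\ e_{K^d}(I)\ge\theta\},\qquad K^\infty=\bigcap_d K^d. \tag{2}
\]

**Theorem 3.2. What survives pruning.** We have \(\Phi(q_{K^\infty}(W))\le F_\theta^*+\theta/W\). For every \(L\in(0,W]\), we also have \(q_{K^\infty}(L)\le q\) for some \(q\) with \(F_\theta(q)\ge F^*_\theta-\theta/L\).

The proofs, in Secs. A.2 and A.3, use the potential
\[
P(K)=\int_0^W\Phi(q_K(\tau))\,d\tau-\theta\,\nu(K).
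\]
The two theorems give the same coverage at the right end of a long window. Their agreement is the reason that a local algorithm is optimal.

## 4 Tracking the latent factor model

**Scores** Divide time into blocks \(((b-1)h,bh]\). Each factor has its own tracker, which keeps a set \(A_b\) of presumed children for each of the last \(w\) blocks. For sets of variables \(E\) and \(A\), define
\[
\Gamma_b(E,A)=\sum_{t\in\text{block }b}\Big[\sum_{i\in E}X_i(t)\sum_{k\in A}X_k(t)-|E\cap A|\Big].
\]
With \(\omega(k)=s/(1+sk)\), the score of variable \(i\) in block \(b\) is
\[
y_b(i)=\frac{\omega(|A_b|)\,\Gamma_b(\{i\},A_b)}{\log m}-h\,\phi(|A_b|/g). \tag{3}
\]
It approximates the log-likelihood ratio for joining \(A_b\), in units of \(\log m\). Subtracting \(|E\cap A|\) prevents a variable from confirming its own membership.

> **Algorithm 1:** Tracker for factor \(j\), with parameters \(\delta,\kappa,h,w\).
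>
> Let \(A_0\) be the initial children of \(j\). When block \(n\) is complete, perform round \(n\) on the blocks \(\mathcal B_n=\{\max(1,n-w+1),\dots,n\}\).
>
> 1. Set \(A_n\leftarrow A_{n-1}\).
> 2. Compute \(y_b(i)\) for all \(i\) and all \(b\in\mathcal B_n\).
> 3. *Admit* \(i\) if \(\sum_{b\in\mathcal B_n}\max(y_b(i),0)\ge1+\delta\), or if \(n\le w\) and \(i\in A_0\).
> 4. For each \(b\in\mathcal B_n\), replace \(A_b\) by the admitted variables with \(y_b(i)\ge\kappa h\).
>
> Any set with more than \(2g\) elements is replaced by the empty set as soon as it is formed.

**Output** To estimate the current structure, take the newest set of each tracker and delete variables claimed more than once. The predictive density is the centered Gaussian with variances \(1+s\), covariance \(s\) within each resulting set, and zero covariance elsewhere. Estimates in hindsight use the set at a fixed earlier position in the window.

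**Theorem 4.1.** Suppose \(F^*>0\) and let \(\epsilon>0\). There are constants \(\delta,\kappa,h,w\) and \(c>0\), depending only on \(a,\mu,\epsilon\), such that the following holds once \(m\) and \(g\) are large enough. Given the initial structure, at every time \(0<t\le e^{cg}\), Algorithm 1 has

1. accuracy at lag \(0\) at least \(q_{\rm now}-\epsilon\);
2. accuracy at lag \(wh\) at least \(q^--\epsilon\);
3. gain at least \(F^*-\epsilon\).

The proof is in Sec. A.4. When \(F^*=0\), we have \(q_{\rm now}=q^-=0\), and the independent baseline already meets these bounds.

**Complexity** One round of one tracker costs \(O(pwhT)\) operations and occurs once every \(hT\) samples. All trackers together cost \(O(wmp)=O(mp)\) operations per sample.

## 5 Results

### 5.1 A blessing of dimensionality in structure tracking

By Thms. 2.1 and 4.1, a positive fraction of the current structure can be tracked if and only if \(F^*>0\). For given \(m\) and \(s\), adding variables increases \(a\). This strictly increases \(\Phi(q)\) for \(q>0\) and leaves \(r\) unchanged.

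**Memoryless drift** Let \(\mu\) be exponential, so that each variable redraws its parent with probability about \(\lambda/T\) per sample. Keeping the spells longer than \(x/\lambda\) gives \(q=(1+x)e^{-x}\) and \(r(q)=\lambda e^{-x}\).

**Corollary 5.1.** For memoryless drift, \(F^*>0\) if and only if
\[
\lambda<\lambda_c(a)=\max_{x\ge0}\Big[1+x-\frac{e^x}{a}\log\big(1+a(1+x)e^{-x}\big)\Big].
\]
The function \(\lambda_c\) is strictly increasing, with \(\lambda_c(a)\sim2a/e\) as \(a\to0\) and \(\lambda_c(a)\sim\log a\) as \(a\to\infty\). As \(\lambda\) increases through \(\lambda_c\), the accuracy \(q_{\rm now}\) falls continuously to zero, while the hindsight accuracies \(q^\pm\) jump to zero.

The proof is in Sec. A.5. For \(a=1,10,100\), the critical rates are approximately \(0.51\), \(1.85\) and \(3.75\).

**Spells of fixed length** Suppose every spell lasts \(\ell\) time units, or \(n=\ell T\) samples. Then \(r(q)=q/\ell\), so \(\Phi-r\) is strictly convex and is maximized at \(0\) or \(1\). The threshold is \(\ell\,\Phi(1)=1\), that is,
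\[
n_*=\frac{2p\log m}{ps-m\log(1+sp/m)}. \tag{4}
\]
If \(n/n_*\) is a constant below one, all long-run accuracies vanish. If it is a constant above one, Algorithm 1 achieves hindsight accuracy arbitrarily close to one.

In our regime, Eq. 4 is the leading term of the static lower bound in [19, Thm. 2.1], and it has order \(g\log m\). For the static problem, with \(g\) and \(m\) polynomially related, low-degree lower bounds [8, 6] suggest that efficient methods need order \(g\min(g,m)\) samples, up to logarithmic factors. The initial structure alone does not explain the difference, since it would be useless if all variables switched at once. It is the staggering of the switches that carries the information forward.

### 5.2 Covariance estimation without the initial structure

The initial structure does not affect the location of the threshold. Let \(R_t\) be the correlation matrix of \(X(t)\) given \(pa_t\), with its diagonal set to zero. Its nonzero entries are exactly the sibling pairs. Define
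\[
O(t)=\frac{\mathbb E\,\big\|\mathbb E[R_t\mid X(t'),\,t'\le t]\big\|_F^2}{\mathbb E\|R_t\|_F^2}.
\]
Then \(1-O(t)\) is the smallest relative mean squared error for estimating \(R_t\) from the samples alone.

**Theorem 5.2.** Suppose the initial structure is not given. For every \(\epsilon>0\) there is \(L\) such that, once \(m\) and \(g\) are large enough, the following hold at every sample time \(t\ge L\).

1. The optimal gain is within \(\epsilon\) of \(F^*\).
2. \(O(t)\ge(F^*/a)^2-\epsilon\).
3. If \(F^*=0\), then \(O(t)\le\epsilon\).

The proof is in Sec. A.6. This theorem has no upper limit on \(t\), but its estimators are not computationally efficient.

## 6 Related work

The closest work is [19] and its temporal extension T-CorEx [10], which fits changing modular models and is evaluated empirically. Consistency results are available for slowly varying graphical models [21] and for factor models with unstable loadings [3], and practical estimators of changing networks are developed in [12]. For dynamic block models, Ghasemian et al. [9] derive a detectability threshold using the cavity method. We know of no earlier proof of a sharp threshold or of the exact optimal accuracy for drifting latent factor structure.

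The static problem is a form of Gaussian clustering. Minimax rates for variable clustering appear in [5], and information-theoretic and computational bounds in [1, 8, 6]. Romanov et al. [17] identify the role of channel capacity when the number of clusters is large.

The optimality of a local algorithm resembles threshold saturation in spatially coupled codes [13]. Potential functions and shift arguments are standard in that subject [20]. Coupling has also been used for staggered multiple access [18] and as a proof device in low-rank estimation [2]. In those works the coupling is designed, whereas here the drift supplies it. Our comparison in Sec. A.3 is a version of the sliding method [4]. The identity \(\Phi(q_{\rm now})=F^*\) is in the spirit of Duncan's relation between causal estimation and mutual information [7].

Our converse uses a standard soft-covering estimate, as in [11]. It converts small relative entropy into failure of estimation by means of extra samples, an idea used in [16]. Removing self-interaction in iterative clustering appears in [15].

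## 7 Conclusion

In the model studied here, structure can be tracked exactly when some part of it carries total correlation faster than its labels generate entropy. More variables improve this balance, and a linear-time algorithm started from the true structure obtains the full benefit.

Our results are asymptotic and assume independent factors with weak, equal loadings. Without the initial structure, we determine the threshold and the optimal log-likelihood but not the exact fraction of recoverable parents. Whether that case admits an efficient algorithm near the threshold remains open.

## References

[1] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

[2] J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, and L. Zdeborová. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. *NIPS*, 2016.

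[3] B. Bates, M. Plagborg-Møller, J. Stock, and M. Watson. Consistent factor estimation in dynamic factor models with structural instability. *J. Econometrics*, 2013.

[4] H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.*, 1991.

[5] F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen. Model assisted variable clustering: Minimax-optimal recovery and algorithms. *Ann. Statist.*, 2020.

[6] A. Carpentier and N. Verzelen. The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163, 2026.

[7] T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

[8] B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. *COLT*, 2024.

[9] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 2016.

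[10] H. Harutyunyan, D. Moyer, H. Khachatrian, G. Ver Steeg, and A. Galstyan. Efficient covariance estimation from temporal data. arXiv:1905.13276, 2019.

[11] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

[12] M. Kolar, L. Song, A. Ahmed, and E. Xing. Estimating time-varying networks. *Ann. Appl. Stat.*, 2010.

[13] S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inf. Theory*, 2011.

[14] M. Ledoux, I. Nourdin, and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 2015.

[15] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.

[16] G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

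[17] E. Romanov, T. Bendory, and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *COLT*, 2022.

[18] D. Truhachev and C. Schlegel. Coupling data transmission for multiple-access communications. *IEEE Trans. Inf. Theory*, 2019.

[19] G. Ver Steeg and A. Galstyan. Low complexity Gaussian latent factor models and a blessing of dimensionality. arXiv:1706.03353, 2017. Revised with H. Harutyunyan and D. Moyer as: Fast structure learning with modular regularization. *NeurIPS*, 2019.

[20] A. Yedla, Y.-Y. Jian, P. Nguyen, and H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inf. Theory*, 2014.

[21] S. Zhou, J. Lafferty, and L. Wasserman. Time varying undirected graphs. *Machine Learning*, 2010.

## A Proofs

We repeatedly use that \(\Phi\) is convex and 1-Lipschitz on \([0,\infty)\), that \(\phi\) is increasing and \(a\)-Lipschitz, and that \(|F_\theta-F_1|\le\lambda|\theta-1|\). Almost surely no switch occurs at a sample time or a block boundary, so endpoint conventions do not matter.

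### A.1 Proof of Thm. 2.1

**Side information** Let \(\theta=1-2\delta\) and \(W=L+\Delta\), and consider the sequence in Eq. 2. By Thm. 3.2 and continuity of \(F_1\), we can choose \(\delta\) small and \(L\) large, independently of \(\Delta\), and then a finite stage \(\bar K=K^{\bar d}\), so that
\[
q_{\bar K}(L)\le q^++\epsilon/2,\qquad\text{and}\qquad q_{\bar K}(L)\le q_{\rm now}+\epsilon/2\ \text{ if }\Delta=0. \tag{5}
\]
Fix \(\eta\in(0,1/2)\) and \(\zeta\in(0,L)\) with \(a\eta W\le\delta\) and \(\eta+\lambda\zeta\le\epsilon/4\).

Move the time origin to \(t-L\). Reveal all switching times and the labels of all spells that begin by the new time zero. This includes the original initial structure. Earlier samples are then conditionally independent of later labels and samples, so we drop them.

Also reveal the labels of all spells in \(\bar K\), and all labels of the first \(\lfloor\eta p\rfloor\) variables, which we call *pilots*. Write \(\mathcal G\) for all this information. The remaining spells in the window, and their data, are *hidden*.

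For the analysis, add *extra* samples at the multiples of \(1/(\delta T)\) in the window. They use the same labels, with fresh factors and noise. Given \(\mathcal G\), let \(Q\) be the law under which the revealed data have their true distribution and the hidden entries are independent \(\mathcal N(0,1+s)\). Let \(\mathcal D\) be the expected relative entropy of the true conditional law of all the data with respect to \(Q\).

**The hidden data look like noise** We claim that
\[
\mathcal D=o(p\log m). \tag{6}
\]
Each hidden spell lies in a layer \(K^d\setminus K^{d+1}\) with \(d<\bar d\). Apply the chain rule, taking first the revealed data and then the hidden spells in decreasing order of \(d\). By convexity, the term for a spell \(I\) can only increase if we also condition on the labels of all spells earlier in this order.

Under this conditioning the data of \(I\) have law \(m^{-1}\sum_jP_j\), where \(P_j\) is their predictive law under label \(j\). Given the earlier labels, the random laws \(P_j\) are independent, and each has mean \(Q_I\), the corresponding marginal of \(Q\). Jensen's inequality over the \(P_k\) with \(k\ne j\) gives
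\[
\mathbb E\,D_{KL}\Big(\frac1m\sum_jP_j\,\Big\|\,Q_I\Big)
\le\frac1m\sum_j\mathbb E\int\log\Big(1+\frac1m\frac{dP_j}{dQ_I}\Big)dP_j
\le\log2+\mathbb E(\Lambda-\log m)_+ .
\]
Here \(\Lambda=\log(dP_j/dQ_I)\), evaluated at the true label and the true data of \(I\).

Let \(k_\tau\) count the spells earlier in the order that cover \(\tau\) and share the label of \(I\). Given all labels and switching times, \(\Lambda\) is a sum of independent Gaussian information densities with squared correlations \(s\phi(k_\tau/g)/(1+s)\). Each has mean at most \(s\phi(k_\tau/g)/2\) and variance at most \(s\). The conditional variance of \(\Lambda\) is therefore \(O(\log m)\).

If \(I\) is in layer \(d\), every earlier spell belongs to \(K^d\) or to a pilot. The other variables are independent of the variable that owns \(I\). Thus \(k_\tau\) is bounded by a sum of independent Bernoulli variables with mean at most \(g(q_{K^d}(\tau)+\eta)\), and
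\[
\mathbb E\big(k_\tau/g-q_{K^d}(\tau)-\eta\big)_+=O(g^{-1/2}).
\]
Sum over the ordinary and extra sample times. Up to an error with expectation \(o(\log m)\), uniformly in \(I\), the conditional mean of \(\Lambda\) is at most
\[
(1+\delta)\big(e_{K^d}(I)+a\eta W\big)\log m\le(1+\delta)(1-\delta)\log m .
\]
Each hidden spell thus contributes \(o(\log m)\). Their expected number is at most \(p(1+\lambda W)\), which proves Eq. 6.

**Accuracy** Consider a hidden entry \(X_i(\tau)\) of an extra sample. Let \(\pi\) be the posterior distribution of its label given \(\mathcal G\) and the ordinary samples. Given also the revealed extra data, the entry has mean \(\sqrt s\sum_j\pi_j\hat Z_j\), where \(\hat Z_j\) is the posterior mean of the fresh factor value.

Given \(\mathcal G\) and the ordinary samples, the \(\hat Z_j\) are independent and centered. Their variances are \(\phi(k_j(\tau)/g)\), where \(k_j(\tau)\) counts the revealed children of \(j\).

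Any distribution with mean \(v\) has relative entropy at least \(\|v\|^2/(2(1+s))\) with respect to \(\mathcal N(0,(1+s)I)\). Apply the chain rule again, with the hidden extra data last. It gives
\[
\sum_{i}\sum_{\tau\text{ extra}}\beta_{i,\tau}\le\frac{2(1+s)}{s}\mathcal D=o(pT),
\qquad
\beta_{i,\tau}=\mathbb E\Big[\mathbf 1_{\{X_i(\tau)\text{ hidden}\}}\sum_j\pi_j^2\,\phi(k_j(\tau)/g)\Big].
\]
The non-pilots are exchangeable, and \([L-\zeta,L]\) contains order \(T\) extra times. So at one such time \(\tau\), we have \(\beta_{i,\tau}=o(1)\) for every non-pilot \(i\).

With probability \(1-o(1)\), the parent of \(i\) at time \(\tau\) has at least \(\eta g/2\) pilot children. By Cauchy–Schwarz, the probability that the spell of \(i\) at \(\tau\) is hidden and that its label is guessed correctly is at most
\[
o(1)+\sqrt{\beta_{i,\tau}/\phi(\eta/2)}=o(1).
\]
A switch between \(\tau\) and \(L\) has probability at most \(\lambda\zeta\). The accuracy is therefore at most \(\eta+q_{\bar K}(L)+\lambda\zeta+o(1)\). Eq. 5 gives the first two claims.

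**Gain** Take \(\Delta=0\), and place the origin at a sample time. For an ordinary sample time \(\tau\in[L-\zeta,L]\), let \(d_\tau\) be the optimal expected log-likelihood improvement given \(\mathcal G\) and the earlier ordinary samples. By stationarity, placing the origin at \(t-\tau\) shows that each \(d_\tau\) bounds the improvement at the original time \(t\).

Now \(d_\tau\) is the sum of two terms. The first is the expected total correlation of the revealed entries, which is at most
\[
\frac a2\sum_j\mathbb E\,\Phi(k_j(\tau)/g)\le\frac{ps}2\big(\Phi(q_{\bar K}(\tau)+\eta)+o(1)\big).
\]
The second is the conditional relative entropy of that sample with respect to \(Q\). These second terms sum to at most \(\mathcal D\), so one of them is \(O(\mathcal D/T)=o(ps)\). The gain is at most \(\Phi(q_{\rm now}+3\epsilon/4)+o(1)\le F^*+\epsilon\). ∎

### A.2 Proof of Thm. 3.1

We first record three properties of the potential.

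Convexity of \(\Phi\) gives, for any two families,
\[
P(K')-P(K)\ge\int_{K'\setminus K}(e_K-\theta)\,d\nu-\int_{K\setminus K'}(e_K-\theta)\,d\nu. \tag{7}
\]

Next, spread the unit cost of each interval uniformly over its length. By the definition of \(r\),
\[
\nu(K)\ge\int_0^W\!\!\int_{\{I\in K:\,\tau\in I\}}\frac{d\nu(I)}{|I|}\,d\tau\ge\int_0^Wr(q_K(\tau))\,d\tau .
\]
Hence
\[
P(K)\le\int_0^WF_\theta(q_K(\tau))\,d\tau\le WF_\theta^*. \tag{8}
\]

Finally, let \(q\) maximize \(F_\theta\) and put \(f(\ell)=\mathbf 1\{\ell\phi(q)\ge\theta\}\). The tangent inequality for \(\Phi\) at \(q\) shows that \(\Phi(\lambda\mathbb E[\ell f])-\theta\lambda\mathbb Ef\ge F^*_\theta\). Let \(K_*\) consist of all intervals containing zero, which have total mass one, and all intervals starting in \((0,W]\) with \(f(|I|)=1\). Then
\[
P(K_*)\ge WF^*_\theta-\theta. \tag{9}
\]

Starting from any family, repeatedly delete all intervals with evidence below \(\theta\). By Eq. 7 the potential does not decrease. By monotone convergence the limit is self-supporting, and it contains every self-supporting subfamily of the starting family. In particular there is a greatest self-supporting family \(K_W\).

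Put \(b(W)=q_{K_W}(W)\). A family that is self-supporting on a subwindow is also self-supporting on the whole window. Since \(\nu\) is invariant under translation and reflection, \(b\) is nondecreasing and
\[
q_{K_W}(\tau)\ge\max\{b(\tau),b(W-\tau)\}\ge b(W/2). \tag{10}
\]

Let \(V(W)=\sup_KP(K)\). The supremum can be restricted to self-supporting families, and these lie inside \(K_W\). Restricting such a family to \([0,W-h]\) gives
\[
V(W)\le V(W-h)+h\,\Phi(b(W)+\lambda h).
\]
Iterate down to \(V(0)=0\) and let \(h\to0\). Together with Eq. 9, this yields \(\Phi(b(W))\ge F^*_\theta-\theta/W\). Eq. 10 now proves the first claim for \(K=K_W\).

For the second claim, prune \(K_*\) to a self-supporting family \(K'\subseteq K_W\). Eqs. 8 and 9 give a time \(\tau_0\) with \(F_\theta(q_{K'}(\tau_0))\ge F_\theta^*-\theta/W\). Take \(q=q_{K'}(\tau_0)\). ∎

### A.3 Proof of Thm. 3.2

Fix \(0<\theta'<\theta\), and use the potential at level \(\theta'\). Call a family \(K\) on a window \([0,W']\) *closed* if it contains every interval containing zero and every interval with \(e_K(I)>\theta'\). By Eq. 7 and monotone convergence, any family containing the intervals through zero can be enlarged to a closed family without decreasing its potential.

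**Sliding comparison** Let \(K\) be closed on \([0,W']\), where \(W'\le W\). We claim that for every \(x\ge W-W'\),
\[
q_K(\tau)\ge q_{K^\infty}(\tau+x)\qquad\text{whenever }\tau\ge0,\ \tau+x\le W. \tag{11}
\]
The claim is vacuous for \(x>W\). It suffices to deduce it for \(x\) from the claim for \(x+h\), where \(0<h<\theta-\theta'\).

Let \(\psi=\phi(q_{K^\infty})\) on \([0,W]\), extended by zero to the right. Take \(J\in K^\infty\) containing \(\tau+x\), and set \(I=J-x\). If \(0\in I\), then \(I\in K\). Otherwise both \(I\) and \(J\) lie in \((0,\infty)\). Since \(J\) survived pruning, \(\int_J\psi\ge\theta\). The claim for \(x+h\) then gives
\[
e_K(I)\ge\int_{J+h}\psi\ge\int_J\psi-h>\theta',
\]
so again \(I\in K\). Translation invariance of \(\nu\) proves Eq. 11.

**Coverage at the right end** Write \(\bar q=q_{K^\infty}(W)\). Let \(\bar V(W')\) be the supremum of the potential over families on \([0,W']\) that contain all intervals through zero. We may restrict to closed families, for which Eq. 11 gives \(q_K(W')\ge\bar q\). Using the same family on a longer window shows that
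\[
\bar V(W'+h)\ge\bar V(W')+h\,\Phi\big((\bar q-\lambda h)_+\big).
\]
Start from \(\bar V(0)=-\theta'\), iterate, and let \(h\to0\). By Eq. 8,
\[
W\Phi(\bar q)-\theta'\le\bar V(W)\le WF^*_{\theta'}.
\]

**Coverage in the interior** Enlarge the family \(K_*\) of Eq. 9, formed at level \(\theta'\), to a closed family \(K\) on \([0,W]\). Eqs. 8 and 9 give
\[
\int_0^W\big(F^*_{\theta'}-F_{\theta'}(q_K(\tau))\big)\,d\tau\le\theta'.
\]
The integrand is nonnegative, so it is at most \(\theta'/L\) at some \(\tau\le L\). By Eq. 11, \(q_K(\tau)\ge q_{K^\infty}(L)\).

Both claims follow by letting \(\theta'\uparrow\theta\), using compactness of \([0,1]\) for the second. ∎

### A.4 Proof of Thm. 4.1

**Parameters** We may assume \(\epsilon<q_{\rm now}\). By Thm. 3.1, for small \(\delta\) and large \(W\) there is a self-supporting family \(K\) at level \(1+3\delta\) with
\[
\min_{[0,W]}q_K\ge q_0:=q_{\rm now}-\epsilon/2,\qquad q_K(\tau_0)\ge q^--\epsilon/2.
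\]
Put \(\kappa=\phi(q_0)/2\). Next choose \(h=W/w\) sufficiently small, and then an error tolerance \(\rho\le h\) sufficiently small. Below, \(C\) denotes constants that depend only on \(a\) and \(\lambda\). A block contains \(hT+O(1)\) samples, and the rounding errors are absorbed in these constants.

Fix a factor \(j\). Let \(K_n\) be \(K\) translated to the window \([nh-W,nh]\), and let \(q_n\) be its coverage. We use four sets of variables:

- \(N_b\) contains those with parent \(j\) at some time in block \(b\), and \(N_0\) contains the initial children.
- \(M_b\) contains those with parent \(j\) throughout block \(b\).
- \(B_b=(N_{b-1}\cup N_b)\setminus M_b\).
- \(G_b^n\) contains those with a spell in \(K_n\) that has label \(j\) and covers block \(b\).

A variable in \(B_b\) has a spell with label \(j\) that starts or ends in one of two blocks. This has probability at most \(4\lambda h/m\). By binomial tail bounds, except with probability \(e^{-\Omega(g)}\) per round,
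\[
|B_b|\le5\lambda hg,\qquad |M_b|\le(1+h)g,\qquad |G_b^n|\ge g\big(q_n(\tau)-Ch\big) \tag{12}
\]
for all \(b\in\mathcal B_n\) and all \(\tau\) in block \(b\).

We show that the following invariant holds after round \(n\).

> There is a set \(E\) of at most \(\rho g\) variables such that \(G_b^n\setminus E\subseteq A_b\subseteq N_b\cup E\) for all \(b\in\mathcal B_n\).

Condition on all labels and switching times, and assume Eq. 12 for the current and preceding rounds. All bounds below hold simultaneously over the possible states of the tracker, so its reuse of data causes no difficulty.

**Gaussian estimates** Let \((U,Y)\) be centered and jointly Gaussian, with covariance \(\gamma\) and with product of standard deviations \(\sigma\). Then \(UY\) is a combination of two independent \(\chi_1^2\) variables with weights \((\gamma\pm\sigma)/2\). Hence
\[
\log\mathbb E\,e^{u(UY-\gamma)}\le\frac{u^2(\sigma^2+\gamma^2)}{2(1-2|u|\sigma)}\qquad\text{if }2|u|\sigma<1. \tag{13}
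\]
Apply this to the sums of \(X_i(t)\) over fixed sets \(E'\) and \(A\), where \(|E'|\le\rho g\) and \(|A|\le k\). In this case
\[
\sigma^2\le|E'|(1+a\rho)\,k(1+sk),\qquad 0\le\gamma\le|E'|(1+sk).
\]
Take \(u=v\omega(k)\) with \(|v|\le1\), and sum over a block. This gives
\[
\log\mathbb E\exp\big\{v\omega(k)\big(\Gamma_b(E',A)-\mathbb E\Gamma_b(E',A)\big)\big\}
\le v^2h|E'|\big(\phi(k/g)+C\sqrt\rho\big)\log m. \tag{14}
\]

If both sets have size at most \(\rho g\), take instead \(u=\pm s/\sqrt\rho\). The logarithmic moment generating function for a block is then at most \(C\rho g\log m\). There are at most \((em/\rho)^{2\rho g}\le m^{3\rho g}\) pairs of such sets, and \(0\le s\,\mathbb E\Gamma_b\le C\rho^2g\log m\). Thus, except with probability at most \(2wm^{-\rho g}\),
\[
s\,|\Gamma_b(E',A)|\le C\rho^{3/2}g\log m
\quad\text{for all }|E'|,|A|\le\rho g\text{ and }b\in\mathcal B_n. \tag{15}
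\]

**Mean scores** Consider round \(n\) after step 1. By the previous invariant, or by \(A_0=N_0\) when \(n=1\), each \(A_b\) is the disjoint union of
\[
A_b^\circ=A_b\cap(N_{b-1}\cup N_b)
\]
and at most \(\rho g\) other variables. Moreover,
\[
|A_b\cap M_b|\ge g\big(q_n(\tau)-Ch\big)\quad\text{for }\tau\text{ in block }b.
\]
For \(b<n\), this follows from Eq. 12 and \(|q_n-q_{n-1}|\le\lambda h\). For \(b=n\ge2\), use \(A_{n-1}\cap M_n\supseteq G_{n-1}^{n-1}\setminus(E\cup B_n)\). For \(n=1\), use \(A_0\supseteq M_1\supseteq G_1^1\).

Let \(k_b=|A_b|\). Define \(y_b^\circ(i)\) by replacing \(\Gamma_b(\{i\},A_b)\) with \(\Gamma_b(\{i\},A_b^\circ)\) in Eq. 3, leaving \(k_b\) unchanged. There are only \(e^{O(g)}=m^{o(g)}\) possible values of \((A_b^\circ,k_b)_{b\in\mathcal B_n}\). For a fixed value, let \(\bar y_b(i)\) be the mean of \(y^\circ_b(i)\).

Each sample contributes to \(\mathbb E\Gamma_b(\{i\},A_b^\circ)\) exactly \(s\) times the number of members of \(A_b^\circ\) that share the parent of \(i\). Since \(k_b-|A_b\cap M_b|\le Chg\), we obtain
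\[
\begin{aligned}
\bar y_b(i)&\ge\int_{\text{block }b}\phi(q_n(\tau))\,d\tau-Ch^2&&\text{if }i\in M_b,\\
\bar y_b(i)&\le-h\,\phi(k_b/g)+Ch^2&&\text{if }i\notin N_b.
\end{aligned} \tag{16}
\]
By Eq. 15, the sum of \(y_b-y_b^\circ\) over any set of at most \(\rho g\) variables has absolute value at most \(C\rho^{3/2}g\).

**Few outsiders are admitted** Let \(S=\bigcup_{b\in\mathcal B_n}(N_{b-1}\cup N_b)\), so that \(|S|\le2wg\). Suppose that \(n_1=\lceil\rho g/2\rceil\) variables outside \(S\) are admitted. Each has a set \(J_i\) of blocks on which its scores sum to at least \(1+\delta\). Therefore
\[
H:=\sum_i\sum_{b\in J_i}y_b^\circ(i)\ge n_1\big(1+\delta-Cw\sqrt\rho\big).
\]
Fix these variables, the sets \(J_i\), and the values \((A_b^\circ,k_b)\). Eq. 14 with \(v=1\), Eq. 16 and independence of the blocks give
\[
\mathbb E\,m^H\le m^{n_1CW(h+\sqrt\rho)}.
\]
The number of choices is at most \((ep/n_1)^{n_1}2^{wn_1}e^{O(g)}=m^{n_1(1+o(1))}\). For small \(h\), and then small \(\rho\), Markov's inequality and a union bound show that the event has probability at most \(m^{-\delta n_1/2}\).

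**Few insiders have unusual scores** Call \(i\in S\) *deviant* if \(|y_b(i)-\bar y_b(i)|>h^2\) for some \(b\in\mathcal B_n\). If there are more than \(\rho g/2\) deviants, then \(n_2=\lceil\rho g/(4w)\rceil\) of them deviate in the same block and the same direction. For small \(\rho\), their values of \(y_b^\circ-\bar y_b\) sum to at least \(n_2h^2/2\) in absolute value.

For fixed choices, Eq. 14 with \(v=\pm h/8\) bounds the probability of this by \(2m^{-n_2h^3/32}\). There are only \(e^{O(g)}\) choices, since the variables lie in \(S\). The total probability is \(m^{-\Omega(g)}\).

**The invariant is restored** Let the new set \(E\) consist of the admitted outsiders and the deviants. Outside the events above, \(|E|\le\rho g\). Consider \(i\in S\setminus E\).

If \(i\notin N_b\), Eq. 16 gives \(y_b(i)\le Ch^2<\kappa h\), so \(i\) is not placed in \(A_b\).

If \(i\in G^n_b\), let \(I\) be the corresponding spell. On each block of \(\mathcal B_n\) covered by \(I\), the score of \(i\) is at least \(2\kappa h-Ch^2\ge\kappa h\). It remains to check admission. If \(0\in I\) and \(n\le w\), then \(i\) is admitted as an initial child. Otherwise the part of \(I\) in the window lies in positive time, and the blocks that it covers have total score at least
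\[
e_{K_n}(I)-2h-CWh\ge1+\delta .
\]
So \(i\) is admitted and placed in \(A_b\).

Finally, \(|N_b\cup E|\le2g\), so the size cap is not triggered. This proves the invariant.

Each round fails with probability \(e^{-\Omega(g)}\). For small enough \(c\), a union bound shows that a given tracker satisfies Eq. 12 and the invariant up to time \(e^{cg}+W\), with probability \(1-o(1)\).

**Accuracy** At time \(t\in(nh,(n+1)h]\), the newest set of a successful tracker contains at least \(g(q_0-Ch)\) current children of \(j\) and at most \(Chg\) other variables. A failed tracker makes at most \(2g\) wrong claims. The expected total number of wrong claims is therefore at most \(p(Ch+o(1))\).

Every variable deleted for being claimed twice has a wrong claim. Hence the accuracy is at least \(q_0-Ch-o(1)\). For hindsight, use the round in which the block containing \(t\) occupies the position of \(\tau_0\). That round ends by time \(t+W\), and the same argument gives accuracy at least \(q_K(\tau_0)-Ch-o(1)\).

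**Gain** Suppose the output set for factor \(j\) has \(k_j\) members, of which \(z_j\) are wrong. It contains at most \(2k_jz_j\) ordered pairs of non-siblings. Given the labels, the new sample is independent of the output. Using \((I+s\mathbf 1\mathbf 1^\top)^{-1}=I-\omega(k_j)\mathbf 1\mathbf 1^\top\), the expected log-likelihood improvement from this set is at least
\[
\frac12\big(k_j\log(1+s)-\log(1+sk_j)\big)-s\,\omega(k_j)k_jz_j
\ge\frac a2\Phi(k_j/g)-\frac{k_js^2}4-sz_j .
\]
Sum over \(j\) and apply Jensen's inequality. The gain is at least \(\Phi(q_0)-Ch-o(1)\ge F^*-\epsilon\). ∎

### A.5 Proof of Cor. 5.1

Put \(\Psi(x)=e^x\Phi((1+x)e^{-x})\), which is the expression maximized in the corollary. At \(q=(1+x)e^{-x}\), we have
\[
F_1(q)=e^{-x}(\Psi(x)-\lambda).
\]
This gives the threshold. The bounds
\[
\frac{aq^2}{2(1+a)}\le\Phi(q)\le\min\Big\{q,\frac{aq^2}2\Big\},\qquad 0\le q\le1,
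\]
show that \(\Psi(x)\to0\) as \(x\to\infty\). Its maximum is therefore attained, and is strictly increasing in \(a\). Since \(\max_x(1+x)^2e^{-x}=4/e\), the same bounds give the limit for small \(a\).

For large \(a\), the choice \(x=\log a\) gives \(\lambda_c\ge1+\log a-\log(2+\log a)\). For the upper bound, use \(\Psi(x)\le1+x\) when \(x\le\log a+2\log\log a\). Beyond that point, \(\Psi(x)\le a(1+x)^2e^{-x}/2=O(1)\).

Finally, \(F^*\) is continuous in \(\lambda\), and hence so is \(q_{\rm now}\). For \(\lambda_c/2\le\lambda<\lambda_c\), every maximizer has \(\Psi(x)>\lambda_c/2\), which keeps \(q\) bounded away from zero. For \(\lambda>\lambda_c\), the only maximizer is \(q=0\). ∎

### A.6 Proof of Thm. 5.2

**Gain** The upper bound is Thm. 2.1. The lower bound is trivial if \(F^*=0\), so assume \(F^*>0\).

Run Algorithm 1 from each of the \(m^p\) possible initial structures, and average the resulting joint densities for the first \(N=\lfloor LT\rfloor\) samples. Relative to the run from the true structure, this mixture loses at most \(p\log m=(ps/2)T\) in log-likelihood. By Thm. 4.1, its average gain is at least \(F^*-\epsilon/2-T/N\).

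The Bayes predictor has at least this average gain. By stationarity its gain is nondecreasing in time. Taking \(L\) large proves the first claim.

**Recovery when \(F^*>0\)** We use the HSI inequality [14]. Let \(Y\) be a centered random vector with a smooth density and a Stein kernel \(M\). This means that \(\mathbb E[Yf(Y)]=\mathbb E[M(Y)\nabla f(Y)]\) for smooth test functions \(f\). Put \(S^2=\mathbb E\|M(Y)-I\|_F^2\). The relative entropy \(H\) and relative Fisher information \(J\) of \(Y\) with respect to \(\mathcal N(0,I)\) then satisfy
\[
H\le\tfrac12S^2\log(1+J/S^2).
\]
In particular \(H\le\frac12S\sqrt J\).

Given the past, \(Y=X(t)/\sqrt{1+s}\) is a mixture of the laws \(\mathcal N(0,I+R_t)\). Gaussian integration by parts shows that \(I+\mathbb E[R_t\mid\text{past},Y]\) is a Stein kernel. By convexity of Fisher information,
\[
\mathbb EJ\le\mathbb E\operatorname{tr}\big(R_t^2(I+R_t)^{-1}\big)\le(1+s)\,\mathbb E\|R_t\|_F^2 .
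\]
Also \(\mathbb E\|R_t\|_F^2=(1+o(1))a^2m\), and the optimal gain equals \(2\,\mathbb EH/(am)\). By Cauchy–Schwarz, the optimal gain is at most \((1+o(1))\,a\sqrt{O(t)}\). The second claim follows from the first, applied with a smaller tolerance.

**No recovery when \(F^*=0\)** The optimal gain is nondecreasing in time, so Thm. 2.1 shows that it is \(o(1)\) uniformly in \(t\). Let \(x_1,\dots,x_p\) be the eigenvalues of \(\bar R=\mathbb E[R_t\mid\text{past}]\). Since Gaussians maximize entropy for a given covariance,
\[
\mathbb E\sum_i\big(x_i-\log(1+x_i)\big)\le2\,\mathbb EH=o(m).
\]
For \(x>-1\) and any \(u\ge1\),
\[
x^2\le2(1+u)\big(x-\log(1+x)\big)+x^4/u^2 .
\]
By convexity and the binomial moments of the group sizes, \(\mathbb E\operatorname{tr}\bar R^4\le\mathbb E\operatorname{tr}R_t^4=O(m)\). Letting \(u\) grow slowly gives \(\mathbb E\|\bar R\|_F^2=o(m)\).

Apply this at time \(t+1/T\), whose past includes \(X(t)\). Since \(\mathbb E\|R_{t+1/T}-R_t\|_F^2=O(m/T)=o(m)\), we conclude that \(O(t)=o(1)\). ∎
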